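# Gradient flows and Evolution Variational Inequalities: stability at the scale of large deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequences of reversible diffusions with noise intensity $\varepsilon_h\to0$. We assume that their state spaces are $\mathrm{RCD}(\lambda/\varepsilon_h,\infty)$ subspaces of a complete separable metric space $X$, which they approximate. In the Euclidean case this means that the potentials are $\lambda$-convex; the dimension may diverge. For a densely defined, lower semicontinuous functional $\phi$ we prove that three properties are equivalent:

- the normalized invariant measures satisfy the weak large deviation principle with rate $\phi$, together with a first-order bound on small balls that holds whenever the principle is full;
- $\phi$ generates an $\mathrm{EVI}_\lambda$-gradient flow, and the diffusions converge to it from all convergent initial data;
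- $\phi$ generates an $\mathrm{EVI}_\lambda$-gradient flow, and the trajectories satisfy the weak large deviation principle whose rate is De Giorgi's energy-dissipation functional.

No compactness or smoothness is required. The pathwise principle is full if the invariant measures are exponentially tight on bounded sets. We apply the result to singular convex particle systems. We also obtain small-time large deviations on $\mathrm{RCD}(K,\infty)$ spaces that need not be proper, answering a question of Gigli, Tamanini and Trevisan.

## 1 Introduction

Let $(X,d)$ be a complete separable metric space and let $\phi:X\to(-\infty,+\infty]$ be proper and lower semicontinuous (l.s.c.). A *$\lambda$-gradient flow* of $\phi$ is a continuous semigroup $\mathsf S$ on $\overline{\mathrm{Dom}(\phi)}$ whose trajectories lie in $\mathrm{Dom}(\phi)$ for $t>0$ and satisfy the Evolution Variational Inequalities
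$$\frac12\frac{\mathrm d^+}{\mathrm dt}d^2(\mathsf S_tx,y)+\frac\lambda2d^2(\mathsf S_tx,y)\le\phi(y)-\phi(\mathsf S_tx)\qquad\forall t>0,\ y\in\mathrm{Dom}(\phi).$$

Muratori and Savaré [MS0, MS2] proved that these flows are stable without compactness. Convergence of the flows corresponds to $\Gamma$-convergence of the energies plus a first-order condition, expressed through slopes or through infima on small balls. One of their applications concerns the functionals $\int\psi\,\mathrm d\mu+\frac1h\mathrm{Ent}(\mu|\mathfrak m)$ over an RCD space. The associated flows are the laws of diffusions with small noise, so that application is a law of large numbers. We show that static information of the same kind also determines the exponential cost of every other trajectory.

**The classical picture.** For smooth $\phi$ on $\mathbb R^n$, the diffusion $\mathrm d\xi=-\nabla\phi(\xi)\,\mathrm dt+\sqrt{2\varepsilon}\,\mathrm dB$ has invariant measure $e^{-\phi/\varepsilon}\mathrm dx$. Its Freidlin–Wentzell rate is $\frac14\int|\dot\gamma+\nabla\phi(\gamma)|^2\mathrm dt$.

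In particle systems the dimension grows with $1/\varepsilon$, and the rate $\phi$ of the invariant measures is a free energy rather than a limit of potentials. The same formula is nevertheless expected, and it has been established in many particular models [DG, DV, GZ]; see [ADPZ, MPR] for its relation to gradient flows. The delicate half is usually the lower bound. A change of measure gives it for regular trajectories, and one must then approximate every trajectory of finite cost by regular ones.

**Main results.** We replace this model-dependent analysis by one structural hypothesis.

**Assumption 1.1.** Let $\lambda\le0$ and let $\varepsilon_h\in(0,1]$ tend to $0$. Let $\mathfrak m_h$ be Borel measures on $X$, finite on bounded sets, with supports $X_h$.

- **(A1)** $(X_h,d,\mathfrak m_h)$ is an $\mathrm{RCD}(\lambda/\varepsilon_h,\infty)$ space.
- **(A2)** $\mathrm{Dom}(\phi)$ is dense, and every $x\in X$ is the limit of a sequence $x_h\in X_h$.

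The restriction $\lambda\le0$ is harmless, since (A1) is preserved when $\lambda$ decreases. The notation $x_h\to x$ will always imply $x_h\in X_h$. We denote by $\mathbb P^h_y$ the law of the diffusion $\xi$ on $X_h$ with generator $\varepsilon_h\Delta_{\mathfrak m_h}$ started at $y$, and we set
$$v_h(x,r):=-\varepsilon_h\log\mathfrak m_h(B_r(x)).$$

Suppose that $\phi$ has a $\lambda$-gradient flow, and let $|\partial\phi|$ be its metric slope. For $\gamma\in C([0,T];X)$ we define
$$I(\gamma):=\frac14\int_0^T\Big(|\dot\gamma_t|^2+|\partial\phi|^2(\gamma_t)+2\frac{\mathrm d}{\mathrm dt}\phi(\gamma_t)\Big)\mathrm dt\tag{1.1}$$
if $\gamma\in AC^2([a,T];X)$ and $|\partial\phi|\circ\gamma\in L^2(a,T)$ for every $a>0$. Otherwise $I(\gamma):=+\infty$. The integrand is well defined and nonnegative (Section 2.1). If $\phi(\gamma_0)<\infty$, then $I$ is De Giorgi's functional
$$I(\gamma)=\frac12\big(\phi(\gamma_T)-\phi(\gamma_0)\big)+\frac14\int_0^T\big(|\dot\gamma_t|^2+|\partial\phi|^2(\gamma_t)\big)\mathrm dt.\tag{1.2}$$
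We put $I_x(\gamma):=I(\gamma)$ if $\gamma_0=x$, and $I_x(\gamma):=+\infty$ otherwise. Balls in $C([0,T];X)$ refer to the uniform distance.

**Theorem 1.2.** *Under Assumption 1.1 the following properties are equivalent.*

**(S)** Static large deviations. *After multiplying each $\mathfrak m_h$ by a suitable positive constant,*
$$\lim_{r\downarrow0}\liminf_{h\to\infty}v_h(x,r)=\lim_{r\downarrow0}\limsup_{h\to\infty}v_h(x,r)=\phi(x)\qquad\forall x\in X,\tag{S1}$$
$$\liminf_{h\to\infty}v_h(x,r)\ge\phi(x)-r|\partial\phi|(x)-o(r)\quad\text{as }r\downarrow0\qquad\forall x\in\mathrm{Dom}(|\partial\phi|).\tag{S2}$$

**(L)** Law of large numbers. *$\phi$ has a $\lambda$-gradient flow $\mathsf S$. Whenever $x_h\to x$ and $t>0$, $\xi_t\to\mathsf S_tx$ in $\mathbb P^h_{x_h}$-probability.*

**(D)** Dynamic large deviations. *$\phi$ has a $\lambda$-gradient flow. Whenever $x_h\to x$, $T>0$ and $\gamma\in C([0,T];X)$,*
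$$\lim_{r\downarrow0}\liminf_{h\to\infty}\varepsilon_h\log\mathbb P^h_{x_h}(B_r(\gamma))=\lim_{r\downarrow0}\limsup_{h\to\infty}\varepsilon_h\log\mathbb P^h_{x_h}(B_r(\gamma))=-I_x(\gamma).$$

*Suppose that these properties hold. Suppose also that, for some $o\in X$ and all $R,M>0$, there is a compact set $K$ such that the measures normalized as in* (S) *satisfy*
$$\limsup_{h\to\infty}\varepsilon_h\log\mathfrak m_h\big(B_R(o)\setminus K^\delta\big)\le-M\qquad\forall\delta>0,\tag{T}$$
*where $K^\delta$ is the open $\delta$-neighbourhood of $K$. Then $\mathbb P^h_{x_h}$ satisfies the full large deviation principle, and $I_x$ has compact sublevels.*

Property (D) yields the *weak* large deviation principle (LDP) with speed $1/\varepsilon_h$: the lower bound for all open sets and the upper bound for compact sets [DZ, Theorem 4.1.11]. The *full* principle has the upper bound for all closed sets.

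Condition (S2) is the exponential counterpart of the qualified $\Gamma$-convergence of [MS0]. By the definition of the slope, it follows from the upper bound
$$\liminf_{h\to\infty}v_h(x,r)\ge\inf\{\phi(y):d(y,x)\le r\}.\tag{1.3}$$
It cannot be dropped (Section 6.3). In the coercive case only the curvature bound and the static principle remain as hypotheses.

**Corollary 1.3.** *Let $\mathfrak m_h$ be probability measures satisfying* (A1) *and the full LDP with speed $1/\varepsilon_h$ and a rate $\phi$ with compact sublevels. Then $\phi$ has a $\lambda$-gradient flow. Whenever $x_h\to x\in\overline{\mathrm{Dom}(\phi)}$, the laws $\mathbb P^h_{x_h}$ satisfy the full LDP in $C([0,T];X)$ with rate $I_x$.*

Thus, under (A1), a large deviation principle at equilibrium gives both the hydrodynamic limit and the matching bounds for trajectories. The initial data are deterministic and may have infinite energy. Conversely, by Theorem 1.2, the law of large numbers alone determines the static and dynamic rates.

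**Strategy of proof.** We view a curve as a sequence of short pieces of the flow separated by jumps. Gaussian concentration shows that a jump of size $k$ per time step $\tau$ costs at least about $k^2/4\tau$. Wang's dimension-free Harnack inequality shows that it costs at most the same amount. The two bounds therefore match on *every* curve, and no regularization of curves is needed. The Evolution Variational Inequalities then identify the total cost with (1.1).

**Earlier work.** The closest general result is Fathi's [Fa]. It relates pathwise LDPs for reversible diffusions to the $\Gamma$-convergence of energy-dissipation functionals on curves of measures; that convergence must then be checked for each model. The Hamilton–Jacobi method of [FK] requires convergence of generators and a comparison principle. Stability of diffusions under curvature bounds, with noise that does not vanish, is proved in [ASZ, GMS].

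The link between LDPs and $\Gamma$-convergence of entropies, used in Lemma 4.1, is from [Ma]. Harnack inequalities were used for short-time asymptotics in [AK]. Lemma 5.1 uses the forward-backward martingale method of [LZ], in the discrete form of [NPSS]. Work on the individual applications is discussed in Section 6.

**Plan of the paper.** Section 2 collects the results that we quote. Section 3 gives a representation of $I$ in terms of the flow. Section 4 proves that (S) and (L) are equivalent, and Section 5 deals with (D). Section 6 contains the applications.

## 2 Preliminaries

We write
$$\kappa:=-\lambda,\qquad\mathsf E_a(t):=\int_0^te^{as}\,\mathrm ds,\qquad\sigma(t):=\mathsf E_{2\kappa}(t)=e^{2\kappa t}\mathsf E_{2\lambda}(t).$$

### 2.1 Properties of EVI flows

We use the following facts from [MS1, Sections 2.2, 3.1, 3.2]. If $\mathsf S$ is a $\lambda$-gradient flow of $\phi$, then for $x,x'\in\overline{\mathrm{Dom}(\phi)}$, $y\in\mathrm{Dom}(\phi)$ and $t>0$,
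$$d(\mathsf S_tx,\mathsf S_tx')\le e^{\kappa t}d(x,x'),\tag{2.1}$$
$$e^{\lambda t}d^2(\mathsf S_tx,y)\le d^2(x,y)+2\int_0^te^{\lambda s}\big(\phi(y)-\phi(\mathsf S_sx)\big)\mathrm ds,\tag{2.2}$$
$$e^{\lambda t}d^2(\mathsf S_tx,y)+2\mathsf E_\lambda(t)\big(\phi(\mathsf S_tx)-\phi(y)\big)+\mathsf E_\lambda(t)^2|\partial\phi|^2(\mathsf S_tx)\le d^2(x,y).\tag{2.3}$$
Conversely, a continuous semigroup that satisfies (2.3) without the slope term is a $\lambda$-gradient flow.

Along a trajectory the metric speed equals the slope, and the energy decreases at the rate given by the squared slope. Moreover $|\partial\phi|(\mathsf S_tx)\le e^{\kappa t}|\partial\phi|(x)$. Hence, for $x\in\mathrm{Dom}(|\partial\phi|)$,
$$d(x,\mathsf S_tx)\le te^{\kappa t}|\partial\phi|(x),\qquad\phi(\mathsf S_tx)\ge\phi(x)-te^{2\kappa t}|\partial\phi|^2(x).\tag{2.4}$$
Finally, the slope coincides with the global $\lambda$-slope, so that
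$$\phi(y)\ge\phi(x)-|\partial\phi|(x)\,d(x,y)-\frac\kappa2d^2(x,y).\tag{2.5}$$
In particular $|\partial\phi|$ is l.s.c. and is a strong upper gradient. This means that if $\gamma$ is absolutely continuous and $|\partial\phi|(\gamma)|\dot\gamma|$ is integrable, then $\phi\circ\gamma$ is absolutely continuous and $|(\phi\circ\gamma)'|\le|\partial\phi|(\gamma)|\dot\gamma|$.

### 2.2 Diffusions on RCD spaces

Let $W$ be the quadratic Wasserstein distance on $\mathscr P_2(X)$, and set
$$F_h:=\varepsilon_h\,\mathrm{Ent}(\cdot\,|\mathfrak m_h).$$
Condition (A1) means that $F_h$ has a $\lambda$-gradient flow $P^h$ on $\mathscr P_2(X_h)$, which is the heat flow at time $\varepsilon_ht$. It includes a growth bound of the form $\mathfrak m_h(B_R)\le e^{C_h(1+R^2)}$. Thus (2.1)–(2.5) apply to $F_h$, $P^h$ and $W$.

We also use the following facts [AGS2, AGMR]. The space $X_h$ is a length space, and $F_h$ is geodesically $\lambda$-convex. The flow is given by an $\mathfrak m_h$-symmetric Markov kernel $P^h_t(x,\cdot)$. The corresponding Markov process, from any starting point, has continuous paths on $(0,\infty)$. Continuity at $0$ will follow from Lemma 5.1.

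For a $1$-Lipschitz function $f$, $\theta\in\mathbb R$ and $x\in X_h$ we have
$$P^h_te^{\theta f}(x)\le\exp\big(\theta P^h_tf(x)+\theta^2\varepsilon_h\sigma(t)\big).\tag{2.6}$$
This is the usual consequence of the bound $\mathrm{Lip}(P_s^hf)\le e^{\kappa s}$. For $f$ with bounded support, the derivative of $s\mapsto P^h_s\exp(\theta P^h_{t-s}f)$ is at most $\varepsilon_h\theta^2e^{2\kappa(t-s)}$ times the function itself. The general case follows by truncation. Consequently the variance of $f$ under $P_t^h(x,\cdot)$ is at most $2\varepsilon_h\sigma(t)$, and
$$P^h_t\big(x,\{\pm(f-P^h_tf(x))\ge a\}\big)\le\exp\Big(-\frac{a^2}{4\varepsilon_h\sigma(t)}\Big)\qquad\forall a\ge0.\tag{2.7}$$

Wang's Harnack inequality [Wa] was proved for RCD spaces by Li [Li]. For bounded Borel $f\ge0$, $p>1$ and $x,y\in X_h$ it reads
$$\big(P^h_tf(x)\big)^p\le P^h_t(f^p)(y)\,\exp\Big(\frac p{p-1}\,\frac{d^2(x,y)}{4\varepsilon_h\mathsf E_{2\lambda}(t)}\Big).\tag{2.8}$$

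**Lemma 2.1.** *Let $x_h\in X_h$, $y\in X$ and $t>0$. If $\varepsilon_h\log P^h_t(x_h,B_r(y))\to0$ for every $r>0$, then $W(P^h_t\delta_{x_h},\delta_y)\to0$.*

*Proof.* Let $f=d(\cdot,y)$. By (2.7), $\limsup_hP^h_tf(x_h)\le r$ for every $r>0$. The variance of $f$ tends to $0$ as well. ∎

In particular, the convergence in (L) is equivalent to $W(P^h_t\delta_{x_h},\delta_{\mathsf S_tx})\to0$.

## 3 The action of a curve relative to a gradient flow

In this section $\phi$ has dense domain and a $\lambda$-gradient flow $\mathsf S$. Given $\gamma\in C([0,T];X)$ and a finite set $\pi=\{t_0<\dots<t_n\}\subset[0,T]$, with $\tau_i=t_i-t_{i-1}$, we define
$$A(\gamma;\pi):=\sum_{i=1}^n\frac{d^2(\mathsf S_{\tau_i}\gamma_{t_{i-1}},\gamma_{t_i})}{4\sigma(\tau_i)},\qquad A_{[a,b]}(\gamma):=\sup_{\pi\subset[a,b]}A(\gamma;\pi).$$

We have $\sigma(s+t)=e^{2\kappa t}\sigma(s)+\sigma(t)$. By (2.1) and the Cauchy–Schwarz inequality,
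$$\frac{d^2(\mathsf S_{s+t}x,z)}{\sigma(s+t)}\le\frac{d^2(\mathsf S_sx,y)}{\sigma(s)}+\frac{d^2(\mathsf S_ty,z)}{\sigma(t)}.$$
Hence $A(\gamma;\pi)$ is nondecreasing with respect to inclusion of $\pi$. It also depends continuously on the points $t_i$. It follows that $A(\gamma;\pi_n)\to A_{[a,b]}(\gamma)$ whenever the sets $\pi_n\subset[a,b]$ become dense in $[a,b]$, and that $A_{[0,T]}=\sup_{a>0}A_{[a,T]}$.

**Theorem 3.1.** *$A_{[0,T]}(\gamma)=I(\gamma)$ for every $\gamma\in C([0,T];X)$. If $\phi(\gamma_0)<\infty$, then* (1.2) *holds, with right-hand side $+\infty$ when $\gamma\notin AC^2$.*

*Proof.* Let $J_a$ be the right-hand side of (1.2), computed on $[a,T]$.

*Step 1: if $\phi(\gamma_a)<\infty$, then $J_a\le A_{[a,T]}(\gamma)$.* Let $\tau=(T-a)/n$ and
$$x_i:=\gamma_{a+i\tau},\qquad z_0:=x_0,\qquad z_{i+1}:=\mathsf S_\tau x_i,\qquad k_i:=d(x_i,z_i).\tag{3.1}$$
Then $\sum_{i\le n}k_i^2\le4\sigma(\tau)A_{[a,T]}(\gamma)$. We apply (2.3) with $x=x_i$ and $y=z_i$, divide by $\mathsf E:=\mathsf E_\lambda(\tau)$, and sum over $i<n$:
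$$\frac{e^{\lambda\tau}}{\mathsf E}\sum_{i<n}d^2(z_{i+1},z_i)+\mathsf E\sum_{i<n}|\partial\phi|^2(z_{i+1})+2\phi(z_n)-2\phi(\gamma_a)\le\frac{4\sigma(\tau)}{\mathsf E}A_{[a,T]}(\gamma).$$
As $n\to\infty$, both $\mathsf E/\tau$ and $\sigma(\tau)/\tau$ tend to $1$, and the step functions with values $z_i$ converge uniformly to $\gamma$.

By the Cauchy–Schwarz inequality, the lower limit of the first term dominates $\sum_jd^2(\gamma_{s_j},\gamma_{s_{j-1}})/(s_j-s_{j-1})$ for every partition $(s_j)$ of $[a,T]$. The supremum of these sums is $\int_a^T|\dot\gamma|^2$, or $+\infty$ if $\gamma\notin AC^2$. Fatou's lemma and the lower semicontinuity of $|\partial\phi|$ and $\phi$ handle the other terms.

*Step 2: if $A_{[0,T]}(\gamma)<\infty$, then $\phi(\gamma_a)<\infty$ for a.e. $a$.* Use (3.1) with $a=0$ and fix $y\in\mathrm{Dom}(\phi)$. All the points $x_i,z_i$ lie in a fixed compact set, so (2.3) gives
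$$2\mathsf E\big(\phi(z_{i+1})-\phi(y)\big)\le d^2(x_i,y)-d^2(x_{i+1},y)+C(\tau+k_{i+1}).$$
Moreover $\sum k_i\le(4n\sigma(\tau)A_{[0,T]}(\gamma))^{1/2}$ is bounded in $n$. Summing over $i$ and using Fatou's lemma, we find $\int_0^T\phi(\gamma_t)\,\mathrm dt<\infty$.

Steps 1 and 2, with $a\downarrow0$, prove $I\le A_{[0,T]}$.

*Step 3: $A_{[0,T]}\le I$.* Let $I(\gamma)<\infty$ and $a>0$. From (2.2) and (2.4) we obtain, for $x\in\mathrm{Dom}(|\partial\phi|)$,
$$e^{\lambda\tau}d^2(\mathsf S_\tau x,y)\le d^2(x,y)+2\mathsf E_\lambda(\tau)\big(\phi(y)-\phi(x)\big)+\tau^2e^{2\kappa\tau}|\partial\phi|^2(x).\tag{3.2}$$
Let $\tau=(T-a)/n$. By averaging, there is $s\in(0,\tau)$ such that the points $t_j=a+s+j\tau$, $0\le j<n$, satisfy
$$\tau\sum_j|\partial\phi|^2(\gamma_{t_j})\le\int_a^T|\partial\phi|^2(\gamma_t)\,\mathrm dt.$$
Apply (3.2) to consecutive points $\gamma_{t_j},\gamma_{t_{j+1}}$, divide by $\mathsf E_\lambda(\tau)$, and sum. Since $\phi\circ\gamma$ is continuous on $[a,T]$, the limit $n\to\infty$ gives $A_{[a,T]}(\gamma)\le J_a\le I(\gamma)$.

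Finally, let $\phi(\gamma_0)<\infty$. Step 1 gives $J_0\le I$. If $J_0<\infty$, then $\phi\circ\gamma$ is absolutely continuous on $[0,T]$, and so $J_0=I$. ∎

**Corollary 3.2.** *If $X$ is a length space, two l.s.c. functionals $\phi,G$ with dense domains and the same $\lambda$-gradient flow differ by a constant.*

*Proof.* Let $c$ be a Lipschitz curve from $x$ to $y$, let $t>0$, and set $\gamma=\mathsf S_t\circ c$. This curve is Lipschitz. Choosing $\mathsf S_tz$ as test point in (2.3) gives
$$\mathsf E_\lambda(t)\,|\partial\phi|(\mathsf S_tz)\le d(z,\mathsf S_tz),\tag{3.3}$$
so the slopes of $\phi$ and $G$ are bounded along $\gamma$. If $\check\gamma$ is the reversed curve, Theorem 3.1 yields
$$\phi(\mathsf S_ty)-\phi(\mathsf S_tx)=A(\gamma)-A(\check\gamma)=G(\mathsf S_ty)-G(\mathsf S_tx),$$
where $A$ is computed on the whole parameter interval. Thus $\phi-G$ is constant on each of the nested sets $\mathsf S_t(X)$. As $t\downarrow0$, monotonicity and lower semicontinuity give $\phi(\mathsf S_tx)\to\phi(x)$ and $G(\mathsf S_tx)\to G(x)$. ∎

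## 4 Static large deviations and convergence to the limit flow

### 4.1 Volumes and entropies

If $\mu$ is concentrated on $B_r(x)$, Jensen's inequality gives $F_h(\mu)\ge v_h(x,r)$. Equality holds for the normalized restriction of $\mathfrak m_h$ to $B_r(x)$. All $\Gamma$-limits below are taken in $(\mathscr P_2(X),W)$.

**Lemma 4.1.** *Suppose that $F_h\ge-C(1+W^2(\cdot,\delta_o))$ for all large $h$. Then* (S1) *holds if and only if*
$$\Gamma\text{-}\liminf_hF_h(\delta_x)=\Gamma\text{-}\limsup_hF_h(\delta_x)=\phi(x)\qquad\forall x\in X.$$

*Proof.* Normalized restrictions to small balls show that each $\Gamma$-limit at $\delta_x$ is at most the corresponding limit in (S1).

Conversely, let $\mu_h\to\delta_x$ and $a_h:=\mu_h(B_r(x))$, so that $a_h\to1$. Splitting $\mu_h$ into its parts inside and outside the ball, we get
$$F_h(\mu_h)\ge a_hv_h(x,r)-C\int_{X\setminus B_r(x)}(1+d^2(\cdot,o))\,\mathrm d\mu_h-\varepsilon_h\log2.$$
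The last two terms tend to $0$, which gives the opposite inequalities. ∎

**Lemma 4.2.** *Assume* (S1) *and* (S2). *Let $z\in\mathrm{Dom}(|\partial\phi|)$, $L=|\partial\phi|(z)$ and $\eta>0$. For all large $h$,*
$$v_h(z,R)\ge\phi(z)-\eta-(L+\eta)R-2\kappa R^2\qquad\forall R>0,\tag{4.1}$$
$$F_h(\mu)\ge\phi(z)-\eta-(L+\eta)W(\mu,\delta_z)-2\kappa W^2(\mu,\delta_z)\qquad\forall\mu\in\mathscr P_2(X).\tag{4.2}$$

*Proof.* Write $v(R)=v_h(z,R)$. By (S2) we can fix $\rho>0$ with $(L+\eta)\rho<\eta$ such that $v(\rho)\ge\phi(z)-(L+\eta/2)\rho$ for large $h$. Choose $\delta>0$ so small that $r:=\rho-2\delta$ satisfies $r>\delta$ and $(L+\eta/2)\rho+\delta\le(L+\eta)r$. By (S1), $v(\delta)\le\phi(z)+\delta$ for large $h$. Therefore
$$v(\delta)\ge v(\rho)\ge\phi(z)-\eta,\qquad v(\delta)-v(\rho)\le(L+\eta)r.$$
This proves (4.1) for $R\le r$.

For $R>r$, join the normalized restrictions of $\mathfrak m_h$ to $B_\delta(z)$ and $B_R(z)$ by a geodesic along which $F_h$ is $\lambda$-convex. At time $\vartheta=r/R$ this geodesic is concentrated on $B_\rho(z)$. Hence
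$$v(\rho)\le(1-\vartheta)v(\delta)+\vartheta v(R)+\frac\kappa2\vartheta(R+\delta)^2.$$
It follows that $v(R)\ge v(\delta)-\frac Rr(v(\delta)-v(\rho))-2\kappa R^2$, which gives (4.1).

Now let $g(R)=(L+2\eta)R+2\kappa R^2$. By (4.1),
$$\int e^{-g(d(\cdot,z))/\varepsilon_h}\mathrm d\mathfrak m_h=\int_0^\infty\frac{g'(R)}{\varepsilon_h}e^{-g(R)/\varepsilon_h}\mathfrak m_h(B_R(z))\,\mathrm dR\le C\,e^{(\eta-\phi(z))/\varepsilon_h},$$
with $C$ independent of $h$. The Gibbs variational inequality gives
$$F_h(\mu)\ge\phi(z)-\eta-\varepsilon_h\log C-\int g(d(\cdot,z))\,\mathrm d\mu.$$
Since $\eta$ is arbitrary, (4.2) follows. ∎

By Ekeland's variational principle, $\mathrm{Dom}(|\partial\phi|)$ is dense in $\mathrm{Dom}(\phi)$. In particular it is nonempty, so under (S) the hypothesis of Lemma 4.1 holds.

### 4.2 Existence of the limit flow

For $\lambda$-convex $\phi$, the next statement can be deduced from the stability theorem of [MS0, MS2], applied in $\mathscr P_2(X)$. Convexity of $\phi$ is not among our hypotheses, so we give a direct proof. It combines Ekeland's principle with a tangency condition, in the spirit of the flow-invariance theorem of [Br].

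**Proposition 4.3.** (S) *implies* (L).

*Proof.* For $x,y\in X$ set
$$\Delta_t(x,y):=\limsup_{h\to\infty}W(P^h_t\delta_{x_h},\delta_y),\qquad x_h\to x.$$
By (2.1) this does not depend on the sequence $x_h$. It is $1$-Lipschitz in $y$, it satisfies $\Delta_0=d$, and
$$\Delta_{t+s}(x,y)\le e^{\kappa s}\Delta_t(x,z)+\Delta_s(z,y),\qquad\Delta_t(x,y)+\Delta_t(x,y')\ge d(y,y').\tag{4.3}$$

*Step 1: tangency.* Let $z\in\mathrm{Dom}(|\partial\phi|)$, $L=|\partial\phi|(z)$, $z_h\to z$ and $y\in\mathrm{Dom}(\phi)$. Lemma 4.1 provides $\nu_h\to\delta_y$ with $F_h(\nu_h)\to\phi(y)$. Write (2.2) for $P^h_s\delta_{z_h}$ with test point $\nu_h$, and bound $F_h(P^h_s\delta_{z_h})$ from below by (4.2).

For $y=z$, Gronwall's lemma shows that $W(P^h_s\delta_{z_h},\delta_z)$ is bounded, uniformly for large $h$ and bounded $s$. We may therefore let $h\to\infty$ and then $\eta\downarrow0$. With $w(s):=\Delta_s(z,z)$ we obtain
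$$e^{\lambda\tau}\Delta_\tau(z,y)^2\le d^2(z,y)+2\mathsf E_\lambda(\tau)\big(\phi(y)-\phi(z)\big)+2\int_0^\tau\big(Lw+2\kappa w^2\big)\mathrm ds.\tag{4.4}$$
The choice $y=z$ gives $w(s)\le Ls+O(s^2)$. Hence the last term in (4.4) is at most $L^2\tau^2+O(\tau^3)$.

If $L>0$, take a sequence $y_k\to z$ realizing the slope and put $\tau_k=d(z,y_k)/L$. If $L=0$, take $y_k=z$ and any $\tau_k\downarrow0$. In both cases the terms of order $\tau_k^2$ in (4.4) cancel, and
$$d(z,y_k)=L\tau_k,\qquad\phi(y_k)=\phi(z)-L^2\tau_k+o(\tau_k),\qquad\Delta_{\tau_k}(z,y_k)=o(\tau_k).\tag{4.5}$$

*Step 2: $\inf_z\Delta_T(x,z)=0$.* Fix $x\in\mathrm{Dom}(|\partial\phi|)$ and $T>0$. By (2.1),
$$|\Delta_{t+s}(x,z)-\Delta_t(x,z)|\le e^{\kappa t}\Delta_s(x,x),$$
so $\Delta_t(x,z)$ is continuous in $(t,z)$. Lemma 4.1 and (4.2) give $\phi(z)\ge-C(1+d^2(z,x))$. By (4.3), with a larger constant $C$,
$$\phi(z)\ge-C\big(1+\Delta_t(x,z)^2\big)\qquad\forall t\in[0,T].\tag{4.6}$$
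For small $\alpha>0$ the functional
$$\Psi(t,z):=e^{-2\kappa t}\Delta_t(x,z)^2+\alpha\big(\phi(z)-2t\big)$$
is therefore l.s.c. and bounded from below on $[0,T]\times X$. Ekeland's principle yields a point $(t,z)$ with $\Psi(t,z)\le\Psi(0,x)=\alpha\phi(x)$ and
$$\Psi(t',z')\ge\Psi(t,z)-\alpha\big(|t'-t|+d(z',z)\big)\qquad\forall(t',z').\tag{4.7}$$
Taking $t'=t$ shows that $L:=|\partial\phi|(z)$ is finite.

Suppose that $t<T$. By (4.3) and (4.5),
$$\Psi(t+\tau_k,y_k)\le\Psi(t,z)-\alpha(L^2+2)\tau_k+o(\tau_k).$$
Together with (4.7) this gives $L^2+2\le1+L$, which is impossible. So $t=T$, and (4.6) yields
$$e^{-2\kappa T}\Delta_T(x,z)^2\le\alpha\big(\phi(x)+2T+C+C\Delta_T(x,z)^2\big).$$
Letting $\alpha\downarrow0$ proves the claim. By (4.3) and density, the claim extends to all $x\in X$.

*Step 3: conclusion.* By (4.3), minimizing sequences for $\Delta_t(x,\cdot)$ are Cauchy. Hence there is a unique point $\mathsf S_tx$ with $\Delta_t(x,\mathsf S_tx)=0$. The maps $\mathsf S_t$ form a semigroup and satisfy (2.1). Their trajectories are continuous for $x\in\mathrm{Dom}(|\partial\phi|)$ by Step 1, and then for all $x$ by density.

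Finally, write (2.3) for $P^h$, omit the slope term, and test with $\nu_h$ as in Step 1. By Lemma 4.1 we can pass to the limit, and $\mathsf S$ is a $\lambda$-gradient flow of $\phi$. ∎

### 4.3 The converse implication

**Proposition 4.4.** (L) *implies* (S).

*Proof.* Multiplying $\mathfrak m_h$ by a constant shifts $F_h$ and leaves $P^h$ unchanged. We fix $o_h\to o$ and normalize $\mathfrak m_h$ so that $F_h(P^h_1\delta_{o_h})=\phi(\mathsf S_1o)$.

Let $x_h\to x$, $s>0$ and $\mu_h=P^h_s\delta_{x_h}$. By Lemma 2.1, $\mu_h\to\delta_{\mathsf S_sx}$. Applying (3.3) and (2.5) to $F_h$, we obtain
$$F_h(\nu)\ge F_h(\mu_h)-\frac{W(\delta_{x_h},\mu_h)}{\mathsf E_\lambda(s)}\,W(\nu,\mu_h)-\frac\kappa2W^2(\nu,\mu_h)\qquad\forall\nu.\tag{4.8}$$
For $x=o$ and $s=1$ this gives the hypothesis of Lemma 4.1. It also shows that both $\Gamma$-limits at $\delta_{\mathsf S_1o}$ equal $\phi(\mathsf S_1o)$.

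Since $\mathscr P_2(X)$ is separable, every subsequence of $F_h$ has a $\Gamma$-convergent subsequence [DM, Theorem 8.5]. Let $G(x)$ be the value of such a limit at $\delta_x$. Then $G$ is proper and l.s.c. Passing to the limit in (2.3) as in Step 3 above, we see that $\mathsf S_t(X)\subset\mathrm{Dom}(G)$ for $t>0$ and that $\mathsf S$ is a $\lambda$-gradient flow of $G$.

By (A2), the complete space $X$ inherits approximate midpoints from the spaces $X_h$, so it is a length space. Corollary 3.2 and the normalization give $G=\phi$. This limit does not depend on the subsequence, so Lemma 4.1 yields (S1).

Now let $x\in\mathrm{Dom}(|\partial\phi|)$ and $\ell_s:=d(x,\mathsf S_sx)$. In (4.8) take for $\nu$ the normalized restriction of $\mathfrak m_h$ to $B_r(x)$. Since $\liminf_hF_h(\mu_h)\ge\phi(\mathsf S_sx)$,
$$\liminf_{h\to\infty}v_h(x,r)\ge\phi(\mathsf S_sx)-\frac{\ell_s}{\mathsf E_\lambda(s)}(r+\ell_s)-\frac\kappa2(r+\ell_s)^2.$$
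As $s\downarrow0$, (2.4) gives the lower bound $\phi(x)-r|\partial\phi|(x)-\kappa r^2/2$. This proves (S2). ∎

## 5 Large deviations of the trajectories

### 5.1 A dimension-free maximal inequality

**Lemma 5.1.** *Given $C,r>0$, there is $\tau_0=\tau_0(C,r,\kappa)>0$ with the following property. Let $\delta=r/100$, and suppose that for some $h$ and some $x\in X$,*
$$\mathfrak m_h(B_\delta(x))\ge e^{-C/\varepsilon_h},\qquad\mathfrak m_h(B_R(x))\le e^{C(1+R^2)/\varepsilon_h}\quad\forall R>0.\tag{5.1}$$
*Then for all $y\in X_h\cap B_\delta(x)$ and $\tau\le\tau_0$,*
$$\mathbb P^h_y\Big(\sup_{0<s\le\tau}d(\xi_s,x)>r\Big)\le\exp\Big(-\frac{r^2}{1000\,\varepsilon_h\tau}\Big).$$

*Proof.* We drop the index $h$ and set $f=d(\cdot,x)$. We assume $2\kappa\tau_0\le\log2$, and we decrease $\tau_0$ below when needed. Let $g_\tau(y)$ denote the probability in the statement.

*Step 1: the stationary process.* Let $s=\tau/2n$ and $Z_k=\xi_{ks}$ for $0\le k\le2n$. The law of this chain under $\mathbb P_{\mathfrak m}:=\int\mathbb P_z\,\mathrm d\mathfrak m(z)$ is invariant under time reversal. Define
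$$M_l:=\sum_{k\text{ odd},\ k<2l}\big(f(Z_{k+1})-P_sf(Z_k)\big),\qquad M^*:=\max_{l\le n}|M_l|.$$
Define $\check M_l$ and $\check M^*$ in the same way for the reversed chain. Then
$$f(Z_{2l})-f(Z_0)=M_l-(\check M_n-\check M_{n-l}).\tag{5.2}$$
Since $n\sigma(s)\le\tau$, (2.6) and Doob's inequality give $\mathbb P_z(M^*\ge a)\le2e^{-a^2/4\varepsilon\tau}$ for every $z$.

Let $R_j=2^jr$, and let $E_j$ be the event that $Z_0\in B_\delta(x)$ and $R_j<\max_lf(Z_{2l})\le R_{j+1}$. On $E_j$ both $Z_0$ and $Z_{2n}$ belong to $B_{3R_j}(x)$. By (5.2), $\max(M^*,\check M^*)\ge R_j/6$ there. Using reversibility for $\check M^*$, we get
$$\mathbb P_{\mathfrak m}(E_j)\le4\,\mathfrak m(B_{3R_j}(x))\,e^{-R_j^2/144\varepsilon\tau}.$$
We sum over $j\ge0$ using (5.1), and let $n\to\infty$ along powers of $2$. For small $\tau_0$ this gives
$$\int_{B_\delta(x)}g_\tau\,\mathrm d\mathfrak m\le e^{-r^2/200\varepsilon\tau}.\tag{5.3}$$

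*Step 2: a fixed starting point.* Let $2t\le\tau_0$. The probability that $f(\xi_s)>r$ for some $s\in(t,2t]$ is $P_tg_t(y)$. We have $P_t(g_t^2)\le g_{2t}$ and $\mathsf E_{2\lambda}(t)\ge t/2$. Hence (2.8) with $p=2$ gives
$$\big(P_tg_t(y)\big)^2\le g_{2t}(z)\,e^{4\delta^2/\varepsilon t}\qquad\forall z\in X_h\cap B_\delta(x).$$
Averaging over $z$ and using (5.1) and (5.3), we find for small $\tau_0$
$$\big(P_tg_t(y)\big)^2\le\exp\Big(\frac C\varepsilon+\frac{r^2}{2500\,\varepsilon t}-\frac{r^2}{400\,\varepsilon t}\Big)\le e^{-r^2/500\varepsilon t}.$$
It remains to take square roots and sum over $t=2^{-k}\tau$, $k\ge1$. ∎

For fixed $h$ and $x\in X_h$, (5.1) holds with some constant $C$. So the paths are continuous at $0$, and $\mathbb P^h_x$ is a measure on $C([0,T];X)$.

Under (S), condition (5.1) holds at every $x\in X$ for large $h$, with $C$ independent of $h$. This follows from (S1), the density of $\mathrm{Dom}(\phi)$, and (4.1). Covering a compact set by finitely many small balls, we obtain the following consequence.

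**Corollary 5.2.** *Assume* (S). *For every compact $K\subset X$ and all $r,M>0$ there are $\delta,\tau>0$ such that, for large $h$,*
$$\sup_{y\in X_h\cap K^\delta}\mathbb P^h_y\Big(\sup_{s\le\tau}d(\xi_s,y)>r\Big)\le e^{-M/\varepsilon_h}.$$

### 5.2 Matching bounds

**Proposition 5.3.** (S) *and* (L) *together imply* (D).

*Proof.* If $\gamma_0\ne x$, small balls around $\gamma$ have probability zero for large $h$. So let $\gamma_0=x$. By Theorem 3.1 we may replace $I(\gamma)$ by $A:=A_{[0,T]}(\gamma)$.

*Upper bound.* Fix $\pi=\{t_0<\dots<t_n\}$ and put $k_i=d(\mathsf S_{\tau_i}\gamma_{t_{i-1}},\gamma_{t_i})$. By (L), Lemma 2.1 and (2.1), the function $f=d(\cdot,\gamma_{t_i})$ satisfies
$$P^h_{\tau_i}f(y)\ge k_i-e^{\kappa\tau_i}r-o(1)$$
uniformly for $y\in X_h\cap B_r(\gamma_{t_{i-1}})$. The Markov property and (2.7) give
$$\limsup_{h\to\infty}\varepsilon_h\log\mathbb P^h_{x_h}(B_r(\gamma))\le-\sum_{i=1}^n\frac{\big(k_i-(1+e^{\kappa\tau_i})r\big)_+^2}{4\sigma(\tau_i)}.$$
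We let $r\downarrow0$ and then optimize over $\pi$.

*Lower bound.* We may assume $A<\infty$. Fix $r>0$ and $\eta\in(0,1/2)$. Apply Corollary 5.2 to the compact set $\{\mathsf S_s\gamma_t:s\le1,\ t\le T\}$, with $r/4$ in place of $r$ and $M=2A+1$. Its conclusion persists when $\delta$ and $\tau$ are decreased. We may therefore assume that $\delta\le r/4$, $\tau=T/n\le1$, $e^{2\kappa\tau}\le2$, and
$$d(\mathsf S_s\gamma_t,\gamma_{t'})\le r/4\qquad\text{whenever }s\le\tau,\ |t-t'|\le2\tau.$$

Define $x_i,z_i,k_i$ by (3.1) with $a=0$, and choose $x_{i,h}\to x_i$. By (L),
$$P^h_\tau(x_{i,h},B_\delta(z_{i+1}))\ge1/2\qquad\text{for large }h.$$
The Harnack inequality (2.8) transfers this bound to every $y\in X_h\cap B_\delta(z_i)$:
$$P^h_\tau(y,B_\delta(z_{i+1}))\ge2^{-p}\exp\Big(-\frac p{p-1}\,\frac{(k_i+\delta+o(1))^2}{4\varepsilon_h\mathsf E_{2\lambda}(\tau)}\Big).$$
Let $\mathcal G$ be the event that $\xi_{i\tau}\in B_\delta(z_i)$ for all $0\le i\le n$. Recall that $\sum k_i^2\le4\sigma(\tau)A$. Taking $p$ large and $\delta$ small, the Markov property gives
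$$\liminf_{h\to\infty}\varepsilon_h\log\mathbb P^h_{x_h}(\mathcal G)\ge-e^{2\kappa\tau}A-\eta>-M.$$

A path in $\mathcal G\setminus B_r(\gamma)$ must move by more than $r/4$ from $\xi_{i\tau}$ during some interval $[i\tau,(i+1)\tau]$. By Corollary 5.2, such paths have total probability at most $ne^{-M/\varepsilon_h}$, which is negligible compared with $\mathbb P^h_{x_h}(\mathcal G)$. Hence
$$\liminf_{h\to\infty}\varepsilon_h\log\mathbb P^h_{x_h}(B_r(\gamma))\ge-e^{2\kappa\tau}A-\eta.$$
We conclude by letting $\tau,\eta\downarrow0$. ∎

### 5.3 Exponential tightness

**Proposition 5.4.** *Assume* (S) *and* (T), *and let $x_h\to x$. Then the laws $\mathbb P^h_{x_h}$ are exponentially tight in $C([0,T];X)$.*

*Proof.* Fix $\eta,M>0$. We call a sequence of events *negligible* if $\limsup_h\varepsilon_h\log\mathbb P^h_{x_h}$ of the events is at most $-M$. By [FK, Lemma 3.3], it suffices to cover the complement of a negligible sequence by finitely many sets of diameter at most $6\eta$, independent of $h$.

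Corollary 5.2 provides $t_0\in(0,T)$ such that $\{\sup_{s\le t_0}d(\xi_s,x)>\eta\}$ is negligible. By (L), Lemma 2.1 and (2.7), there is $R$ such that $\{\xi_t\notin B_R(o)\}$ is negligible for each $t\le T$.

Apply (2.8) with $p=2$, average the second point over $B_1(x)$, and use the symmetry of $P^h$. This gives a constant $C$ such that, for large $h$,
$$P^h_t(x_h,E)^2\le e^{C/\varepsilon_h}\,\mathfrak m_h(E)\qquad\text{for all Borel }E\text{ and }t\in[t_0,T].\tag{5.4}$$
Let $K$ be given by (T) for the values $R$ and $C+2M$. Then $\{\xi_t\notin K^\delta\}$ is negligible for each $t\in[t_0,T]$ and each $\delta>0$.

Now apply Corollary 5.2 to $K$, $\eta$ and $M$, obtaining $\delta\le\eta$ and $\tau$. Outside a negligible sequence of events, $\xi$ lies in $K^\delta$ at all the times $t_0+j\tau\le T$, and it moves by at most $\eta$ during each following step. It is then within $3\eta$ of one of finitely many step functions, with values in $\{x\}$ and in a finite $\eta$-net of $K$. ∎

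*Proof of Theorem 1.2.* Propositions 4.3, 4.4 and 5.3 give (S) ⇔ (L) ⇒ (D). If (D) holds, apply it to the trajectory $\gamma_t=\mathsf S_tx$, for which $I_x(\gamma)=0$. Lemma 2.1 then gives (L). Finally, a weak LDP with exponential tightness is a full LDP whose rate has compact sublevels [DZ, Lemma 1.2.18]. ∎

*Proof of Corollary 1.3.* The full LDP gives (S1) and (1.3), hence (S2). It also gives (T) with $K=\{\phi\le M\}$.

Let $D=\overline{\mathrm{Dom}(\phi)}$. By (S1), every point of $D$ is a limit of points of $X_h$. Proposition 4.3 holds with the same proof for initial points in $D$, and it produces a flow on $D$. Likewise Theorem 3.1 and Proposition 5.3 hold for curves in $D$, and Corollary 5.2 holds for compact subsets of $D$. Since $K\subset D$, Proposition 5.4 holds too.

It remains to consider a curve with $\gamma_0=x$ and $\gamma_t\notin D$ for some $t>0$. Then $I(\gamma)=+\infty$. Both limits in (D) equal $-\infty$, by (5.4) with $E=B_r(\gamma_t)$ and by (S1). ∎

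## 6 Examples and applications

### 6.1 Small noise on RCD spaces

Gigli, Tamanini and Trevisan [GTT] proved small-time LDPs for the heat kernel and for Brownian motion on *proper* $\mathrm{RCD}(K,\infty)$ spaces. After their Theorem 1.2 they ask whether the heat kernel LDP, in the weak sense, survives without properness. The next theorem answers this question. It also refines to the exponential scale the vanishing-noise limit of [St, MS0, MS2].

**Theorem 6.1.** *Let $(X,d,\mathfrak m)$ be an $\mathrm{RCD}(K,\infty)$ space with full support. Let $\psi:X\to\mathbb R$ be continuous, bounded from below and geodesically $\lambda$-convex. Assume that $\mathfrak m(X)<\infty$ or that $\psi\equiv0$.*

1. *For every $\varepsilon_h\to0$, the diffusions associated with $\mathfrak m_h=e^{-\psi/\varepsilon_h}\mathfrak m$ satisfy* (D) *with $\phi=\psi$. The LDP is full if the closed bounded subsets of the sublevels of $\psi$ are compact.*
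2. *For every $x\in X$, the heat kernel measures $H_\varepsilon(x,\cdot)$ of $(X,d,\mathfrak m)$ satisfy, as $\varepsilon\downarrow0$, the lower bound on all open sets and the upper bound on all closed sets, with rate $d^2(x,\cdot)/4$.*

*Proof.* The weighted space is $\mathrm{RCD}(K+\lambda/\varepsilon_h,\infty)$ by [AGS2, Proposition 6.21]. So Assumption 1.1 holds after lowering $\lambda$. Laplace's principle gives $v_h(x,r)\to\inf_{B_r(x)}\psi$, hence (S). Under the compactness hypothesis, (T) holds with the compact set $\{\psi\le M\}\cap\overline{B_R(o)}$. This proves the first claim.

For $\psi\equiv0$ and $T=1$ the rate is $\frac14\int_0^1|\dot\gamma|^2$. Since $X$ is a length space, (D) gives the lower bound in the second claim. For the upper bound, apply (2.7) to $f=d(x,\cdot)$ with $\kappa=\varepsilon K^-$. We have $H_\varepsilon f(x)\to0$ and $\sigma(1)\to1$, so
$$\limsup_{\varepsilon\downarrow0}\varepsilon\log H_\varepsilon(x,E)\le-d^2(x,E)/4$$
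for every closed set $E$. ∎

### 6.2 Particle systems with convex interaction

Let $V:\mathbb R^n\to\mathbb R$ be $\lambda$-convex and bounded from below. Let $U$ be an even function of one of the following two types.

- **(P1)** $U:\mathbb R^n\to\mathbb R$ is convex.
- **(P2)** $n=1$, $U$ is finite and convex on $(0,\infty)$ and integrable near $0$, and $U(0):=U(0+)\in(-\infty,+\infty]$.

Type (P2) includes $-\log|x|$, $-|x|$, and $|x|^{-s}$ for $0<s<1$. Given $\beta_N\to\beta\in(0,+\infty]$, consider the system
$$\mathrm dX_i=-\nabla V(X_i)\,\mathrm dt-\frac1N\sum_{j\ne i}\nabla U(X_i-X_j)\,\mathrm dt+\sqrt{2/\beta_N}\,\mathrm dB_i,\qquad1\le i\le N.$$
We understand it as the diffusion associated with the measure $e^{-N\beta_NE_N}\mathrm dx$, where
$$E_N(x):=\frac1N\sum_iV(x_i)+\frac1{2N^2}\sum_{i\ne j}U(x_i-x_j).$$
In case (P2) the particles are ordered, with reflection at collisions. On $X=\mathscr P_2(\mathbb R^n)$ we define
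$$\phi(\mu):=\int V\,\mathrm d\mu+\frac12\iint U(x-y)\,\mathrm d\mu\,\mathrm d\mu+\frac1\beta\mathrm{Ent}(\mu|\mathscr L^n),$$
omitting the last term if $\beta=\infty$.

**Theorem 6.2.** *Suppose that the initial empirical measures are deterministic and converge in $\mathscr P_2(\mathbb R^n)$ to $\mu_0$, possibly with $\phi(\mu_0)=+\infty$. Then the empirical measures satisfy the weak LDP in $C([0,T];\mathscr P_2(\mathbb R^n))$ with speed $N\beta_N$ and rate $I_{\mu_0}$. The LDP is full if $V(x)/|x|^2\to\infty$ as $|x|\to\infty$.*

Regular interactions go back to [DG], and Dyson's Brownian motion to [GZ]. The law of large numbers for singular convex interactions on the line is in [BÖ]. See [HC] for large deviations of singular Riesz flows by the modulated energy method. Here all these convex cases need only a standard static computation.

*Proof.* Let $\pi_N(x)=\frac1N\sum_i\delta_{x_i}$, $\varepsilon_N=1/(N\beta_N)$ and $\mathfrak m_N=(\pi_N)_\#(e^{-N\beta_NE_N}\mathrm dx)$. We endow $(\mathbb R^n)^N$ with the norm $(\frac1N\sum|x_i|^2)^{1/2}$.

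*Assumption 1.1.* In case (P2), $\pi_N$ is an isometry from the closed convex set of ordered configurations onto $X_N$, and $E_N$ is $\lambda$-convex on that set. So (A1) follows from [AGS1, Chapter 11].

In case (P1), $E_N$ is $\lambda$-convex on the whole space. The map $(\pi_N)_\#$ sends the permutation-invariant measures isometrically onto $\mathscr P_2(X_N)$ and preserves the relative entropy. By uniqueness the flow preserves permutation invariance, so (A1) follows again.

Bounded densities with compact support belong to $\mathrm{Dom}(\phi)$, and (A2) follows.

*Static upper bound.* A closed ball $B\subset X$ is compact for the narrow topology, and $\mu\mapsto\int|x|\,\mathrm d\mu$ is narrowly continuous on $B$. Since $U\ge-C(1+|x|)$, the functional $\phi$ is narrowly l.s.c. on $B$. The same holds for
$$E^M(\mu):=\int V\,\mathrm d\mu+\frac12\iint\min(U(x-y),M)\,\mathrm d\mu\,\mathrm d\mu,$$
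and $E_N\ge E^M\circ\pi_N-M/2N$.

Write Lebesgue measure in terms of the probability measure proportional to $e^{-|x|}\mathrm dx$. Sanov's theorem and the upper bound in Varadhan's lemma [DZ, Theorem 6.2.10, Lemma 4.3.6] give
$$\limsup_{N\to\infty}\varepsilon_N\log\mathfrak m_N(B)\le-\inf_B\big(E^M+\beta^{-1}\mathrm{Ent}\big).$$
For $\beta=\infty$ this requires only that the Lebesgue measure of $\pi_N^{-1}(B)$ be at most $e^{CN}$. As $M\uparrow\infty$, compactness shows that the infimum tends to $\inf_B\phi$. This proves (1.3), hence (S2) and one half of (S1).

*Static lower bound.* Let $\mu=\varrho\mathscr L^n\in\mathrm{Dom}(\phi)$ have finite entropy, and set $\mathcal A=\pi_N^{-1}(B_r(\mu))$. Jensen's inequality gives
$$\varepsilon_N\log\mathfrak m_N(B_r(\mu))\ge\varepsilon_N\log\mu^{\otimes N}(\mathcal A)-\frac1{\mu^{\otimes N}(\mathcal A)}\int_{\mathcal A}\Big(E_N+\varepsilon_N\sum_i\log\varrho(x_i)\Big)\mathrm d\mu^{\otimes N}.$$
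We have $\mu^{\otimes N}(\mathcal A)\to1$. The integrand converges in $L^1$ to $\phi(\mu)$, by the law of large numbers for sums and for $U$-statistics. Hence $\limsup_Nv_N(\mu,r)\le\phi(\mu)$.

If $\beta=\infty$ and $\mu\in\mathrm{Dom}(\phi)$ has infinite entropy, use the geodesic $\mu_\vartheta$ from $\mu$ to the uniform measure on the unit cube. Its density is at most $\vartheta^{-n}$. The functional $\phi$ is geodesically $\lambda$-convex; in case (P2) this is seen on quantile functions. Therefore $\limsup_{\vartheta\downarrow0}\phi(\mu_\vartheta)\le\phi(\mu)$, which completes the proof of (S1).

*Condition* (T). If $V$ is superquadratic, the set $K=\{\mu:W(\mu,\delta_0)\le R,\ \int V\,\mathrm d\mu\le M\}$ is compact in $X$. On $\pi_N^{-1}(B_R(\delta_0)\setminus K)$ we have $E_N\ge M-C(R)$, and this set has Lebesgue measure at most $e^{C(R)N}$. Since $M$ is arbitrary, (T) holds. ∎

### 6.3 Sharpness of the first-order condition

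Let $X=\ell^2$ with basis $(e_j)$. Let $\mathfrak m_h$ be the Gaussian measure on $\mathrm{span}(e_1,\dots,e_h)$ with mean $e_h$ and covariance $\varepsilon_h\mathrm{Id}$, where $h\varepsilon_h\to0$. Assumption 1.1 holds with $\lambda=0$ and $\phi(x)=\frac12(1+|x|^2)$. Moreover
$$v_h(x,r)\to\frac12\big(\sqrt{1+|x|^2}-r\big)_+^2.$$
So (S1) holds, and $\phi$ has the gradient flow $\mathsf S_tx=e^{-t}x$. However, the diffusion started at $0$ concentrates around $(1-e^{-t})e_h$ and does not converge. Condition (S2) fails at $x=0$, where the slope of $\phi$ vanishes. Thus a weak static LDP alone does not imply (L) or (D), even when the limit flow exists.
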